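# The Exact Price of Choosing Tasks by Sampled Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Task Thompson Sampling (MTS) evaluates the task on which a posterior sample promises the largest improvement. Char et al. [2019] bounded the normalized regret of its best evaluated actions and suspected that their bound was loose in the number of tasks. We determine the worst case of this regret over all Gaussian priors when there are $n$ tasks, $K\to\infty$ actions per task, and $nK^\alpha$ evaluations, for fixed $0<\alpha<1$. The best value that any algorithm can guarantee tends to $c=(1-\sqrt\alpha)/2$. It is attained by Thompson sampling on uniformly random tasks, and even by a design that never reads its observations. The value for MTS tends to
$$\frac{nc}{1+(n-1)c}.$$
The task rule of MTS therefore multiplies the worst-case odds, regret divided by one minus regret, by exactly $n$. Both limits hold uniformly in $n$ and in the noise level. For budgets $T\ge nK$ and positive noise, we show that the worst-case regret of MTS is $nK/T$ up to one logarithmic factor.

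## 1 Introduction

In offline contextual optimization, a learner with a simulator must find a good action for each of several tasks. It decides both what to try and where to try it. The MTS algorithm of Char et al. [2019] makes both decisions with one posterior sample: it finds the task whose sampled optimum most exceeds its evaluated actions, and tries that optimum.

For $n$ tasks, $K$ actions and $T$ evaluations, their Theorem 1 states that the normalized regret $R_T$ satisfies
$$\mathbb E R_T\le n\left(\frac1T+\sqrt{\frac{nK\gamma_T}{2T}}\right),\tag{1}$$
where $\gamma_T$ is the maximum information gain. This bound leaves two questions open.

- **Small budgets.** The regret is measured at the best evaluated actions, so exhaustive search makes it zero after $nK$ evaluations. If $\gamma_T\ge2$, the right side of (1) exceeds one throughout that range. What can be guaranteed with far fewer evaluations?
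- **The number of tasks.** Char et al. suggest that the leading factor $n$ comes from their proof. They also observe that active task selection can hurt when the model is poor. Does the rule have a cost when the model is correct?

In this paper we answer both questions for budgets $T\approx nK^\alpha$ with $0<\alpha<1$ and $K$ large. We compute the limiting minimax regret and the limiting worst-case regret of MTS, including their constants. With 30 tasks and $\alpha=0.81$, uniform task selection has limiting worst-case regret $0.05$, whereas MTS has about $0.61$.

The lower bound for MTS comes from a hard task that keeps promising an improvement the budget cannot deliver. The matching upper bounds require more work, because they cover every mean, covariance and noise level. We use hypercontractivity to show that one posterior sample has a sufficiently large chance of proposing a good evaluation, whatever has been learned so far.

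We then give an example with equal weights and unit variances in which the loss is still linear in $n$. We finish with large budgets, where we settle whether the leading factor in (1) can be removed.

## 2 Related Work

Bounds in terms of information gain go back to Srinivas et al. [2010] and, for posterior sampling, to Russo and Van Roy [2014]. Inequality (1) is derived from the analysis of myopic posterior sampling by Kandasamy et al. [2019], and is restated by Chung et al. [2020]. Recent analyses of single-task Gaussian process Thompson sampling treat cumulative regret [Takeno and Iwazaki, 2026] and noiseless best-query regret on a cube [Wang et al., 2026]. Our question concerns the worst case over all priors on a large finite set.

The closest work is that of Wüthrich et al. [2021], who consider one task with noiseless observations. For centered priors, they show that symmetrized versions of expected improvement (EI) and the upper confidence bound rule (UCB) recover a fraction $\sqrt\alpha-o(1)$ of the expected maximum in $K^\alpha$ evaluations. They also show that independent actions make this optimal. The constant $c$, and the example behind our algorithm-independent lower bound, are thus theirs. For ordinary EI and UCB with arbitrary means, their bound on expected regret over expected range is $2c+o(1)$.

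We obtain $c+o(1)$ for arbitrary means, with ordinary Thompson sampling, at any noise level, and also with no feedback. Their bounds are explicit for finite $K$, while ours are asymptotic. The limit for MTS has no counterpart in their work.

Other rules for choosing contexts have provable benefits over passive sampling in finite and linear bandits [Shahverdikondori et al., 2026, Brunskill et al., 2026]. Those results concern the regret of a recommended policy and do not analyze MTS.

Two ideas in our proof have earlier sources. Chatterjee [2014] studies the maximizer of a Gaussian field by perturbing the field and applying hypercontractivity. De et al. [2024] show that a Gaussian supremum depends, approximately, on boundedly many directions. We need only a weak form of the latter fact, which we prove directly.

## 3 Worst-Case Regret below Exhaustive Search

### 3.1 Preliminaries

The tasks are $x\in\{1,\dots,n\}$ and the actions are $a\in\{1,\dots,K\}$. The reward array $f$ has a known Gaussian prior, with arbitrary mean and possibly singular covariance. An evaluation returns $f(x_t,a_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. We write $D_t$ for the data after $t$ rounds and $\mathcal A_t(x)$ for the actions evaluated on task $x$.

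Given weights $\omega(x)>0$, put $g(x,a)=\omega(x)f(x,a)$ and define
$$M_x(g)=\max_a g(x,a),\qquad m_x(g)=\min_a g(x,a),\qquad r_x=M_x-m_x,\qquad r=\sum_x r_x.$$
For a set $S$ of actions, the remaining improvement is
$$\Delta_x(g;S)=M_x(g)-\max_{a\in S}g(x,a),\qquad \Delta_x(g;\emptyset)=r_x(g).$$
The value for the empty set is the one used in the regret of Char et al. With $\Delta_{x,t}=\Delta_x(g;\mathcal A_t(x))$, their normalized regret is
$$R_T=\frac{\sum_x\Delta_{x,T}}{r}\in[0,1],$$
taken to be zero if $r=0$.

When $\sigma=0$, this is the regret of the policy that returns the best observed action for each task. When $\sigma>0$, it measures the quality of the best evaluated actions, which the learner may be unable to identify.

### 3.2 The Two Limits

We compare three algorithms. Each starts with $\nu\ge0$ uniformly random actions on every task and breaks ties by a fixed order. Char et al. take $\nu=0$ in their theorem and $\nu=5$ in their synthetic benchmarks. In each later round, the algorithm draws an array $\tilde f$, chooses $x_t$ as below, and evaluates $a_t=\arg\max_a\tilde f(x_t,a)$.

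| Algorithm | Law of $\tilde f$ | Task $x_t$ |
|---|---|---|
| MTS | posterior | maximizes $\Delta_x(\omega\tilde f;\mathcal A_{t-1}(x))$ |
| Uniform Thompson sampling (UTS) | posterior | uniformly random |
| Blind sampling | prior | uniformly random |

UTS is one of the baselines of Char et al. For an algorithm $\pi$, let $\mathcal V(\pi)$ be the supremum of $\mathbb ER_T$ over Gaussian priors and weights, with $n,K,T,\sigma$ fixed. The algorithm is always given the true prior. Define
$$F_n(c)=\frac{nc}{1+(n-1)c}.$$

**Theorem 1.** *Fix $\alpha\in(0,1)$, an integer $\nu\ge0$, and $\epsilon>0$, and put $c=(1-\sqrt\alpha)/2$. There is a $K_0$ such that the following hold for all $K\ge K_0$, $n\ge1$ and $\sigma\ge0$, with $T=\lceil nK^\alpha\rceil$.*

1. *MTS satisfies $|\mathcal V(\mathrm{MTS})-F_n(c)|\le\epsilon$.*
2. *UTS and blind sampling satisfy $\mathcal V\le c+\epsilon$.*
3. *Every algorithm satisfies $\mathcal V\ge c-\epsilon$.*

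The proof is in Appendix A. Since
$$\frac{F_n(c)}{1-F_n(c)}=n\,\frac{c}{1-c},$$
a factor of $n$ belongs to the algorithm itself at these budgets, and no analysis can remove it.

The cost in evaluations is polynomial in $K$. To guarantee regret $1/4$, UTS needs $K^{1/4+o(1)}$ evaluations per task. With 30 tasks, the exponent for MTS is about $0.957$, and it tends to one as $n$ grows.

**Designs without feedback.** The proof of part 2 also gives a statement about Gaussian maxima. Every centered Gaussian vector $(X_1,\dots,X_K)$ has a deterministic set $S$ of at most $\lceil K^\alpha\rceil$ coordinates with
$$\mathbb E\max_{a\in S}X_a\ge(\sqrt\alpha-o(1))\,\mathbb E\max_aX_a,\tag{2}$$
uniformly over covariances. The optimal leading constant of Wüthrich et al. therefore requires no adaptivity.

### 3.3 The Extremal Example

Take $\sigma=0$, keep $n$ fixed, and write $L=\sqrt{2\log K}$. Let task 1 have independent standard normal rewards. Its maximum is about $L$, its range is about $2L$, and $T$ evaluations find a value of only about $\sqrt\alpha L$. Every posterior sample then promises an improvement of about $2cL$.

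In each other task, let one known action have reward slightly below $2cL$, and let the rest have reward zero. One well-chosen evaluation would solve such a task. MTS never makes that evaluation, because task 1 always promises more. Its total regret is about $2cnL$, against a total range of about $2L+2c(n-1)L$.

UTS solves all the known tasks and does equally well on task 1 to leading order. On this one instance, the ratio of the two regrets can thus be made arbitrarily close to $n$.

## 4 Tasks That Differ Only in Lengthscale

The extremal example uses tasks of zero variance. A loss linear in $n$ also occurs with independent, centered, unit-variance tasks, equal weights and exact observations.

**Theorem 2.** *Fix $n\ge2$, $\nu\ge1$, and $0<\beta<\alpha<1$ with $\alpha+\beta<(1-\sqrt\alpha)^2$. Let $\sigma=0$, $\omega\equiv1$ and $T=\lceil nK^\alpha\rceil$, and identify the actions with $\{1/K,\dots,1\}$. Take independent centered tasks. Task 1 has independent standard normal values (the zero-lengthscale limit), and the others have kernel $\exp(-(a-a')^2/(2\ell^2))$ with $\ell=K^{-\beta}$. Then, as $K\to\infty$,*
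$$\mathbb ER_T^{\rm MTS}\to\frac{1-\sqrt\alpha+(n-1)\sqrt\beta}{2+2(n-1)\sqrt\beta},\qquad
\mathbb ER_T^{\rm UTS}\to\frac{1-\sqrt\alpha}{2+2(n-1)\sqrt\beta}.$$

The proof is in Appendix B. For $\alpha=0.16$ and $\beta=0.09$, the ratio of the limits is $(n+1)/2$. The model captures the difficulty of every task exactly, and MTS responds by spending its budget where progress is slowest.

## 5 Budgets beyond Exhaustive Search

For large budgets, the worst-case rate does not involve the information gain.

**Theorem 3.** *Let $\nu=0$. For every Gaussian prior, $\sigma\ge0$ and $T\ge1$, MTS satisfies $\mathbb ER_T\le nK/T$. If $\sigma>0$, $K\ge2$ and $T\ge nK$, then*
$$\mathcal V(\mathrm{MTS})\ge\frac{c_0\,nK}{T\log(T/n)}$$
*for an absolute constant $c_0>0$.*

The proof is in Appendix C. Since $R_T\le1$, the upper bound gives $\mathbb ER_T\le\sqrt{nK/T}$. So whenever $\gamma_T\ge2$, the leading factor $n$ can be deleted from (1), as its authors suspected.

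Some condition on $\gamma_T$ or on the noise is necessary, even with that factor present. Take $n=1$, independent standard normal rewards, $T=\lceil\sqrt K\rceil$ and $\sigma=K$. Then $\gamma_T\le T/(2\sigma^2)$, so the right side of (1) tends to zero. Yet by Lemma 5(a) below, every algorithm has expected regret at least $(1-2^{-1/2})/2-o(1)$. Thus (1), as printed, fails for sufficiently large noise.

## 6 Conclusion

With $K^\alpha$ evaluations per task and $K$ large, uniform task selection is minimax optimal for the normalized regret. Selecting by sampled improvement multiplies the worst-case odds by exactly the number of tasks, because it ranks tasks by how much remains to be gained and ignores how long the gain will take.

These are worst-case limits, and they are compatible with the good performance of MTS on the benchmarks of Char et al. Our proof gives a very large $K_0$. Useful finite-$K$ versions of Theorem 1, and the logarithmic gap in Theorem 3, remain open.

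## References

- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.
- I. Char, Y. Chung, W. Neiswanger, K. Kandasamy, A. O. Nelson, M. D. Boyer, E. Kolemen, J. Schneider. Offline contextual Bayesian optimization. *NeurIPS*, 2019.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- Y. Chung et al. Offline contextual Bayesian optimization for nuclear fusion. arXiv:2001.01793, 2020.
- A. De, S. Nadimpalli, R. O'Donnell, R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.
- K. Kandasamy, W. Neiswanger, R. Zhang, A. Krishnamurthy, J. Schneider, B. Póczos. Myopic posterior sampling for adaptive goal oriented design of experiments. *ICML*, 2019.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
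- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, Y. Zheng, S. Wang, S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
- M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.

# Appendix

## A Proof of Theorem 1

We use four classical facts about a standard Gaussian vector $Z$. For the first three, see Boucheron et al. [2013] and Vershynin [2018].

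- **Poincaré.** An $s$-Lipschitz function of $Z$ has variance at most $s^2$.
- **Sudakov.** If $v_1,\dots,v_N$ are pairwise at distance at least $s$, then $s\sqrt{\log N}\le C\,\mathbb E\max_i\langle v_i,Z\rangle$ for an absolute constant $C$.
- **Sudakov–Fernique.** Increasing all pairwise distances among the $v_i$ does not decrease $\mathbb E\max_i\langle v_i,Z\rangle$.
- **Hypercontractivity** [Nelson, 1973]. Let $Z'=\rho Z+\sqrt{1-\rho^2}Z''$, with $Z''$ an independent copy of $Z$. We call $Z'$ a *$\rho$-correlated copy*. For $\theta>0$, we have $\|\mathbb E[\psi(Z')\mid Z]\|_{1+\theta}\le\|\psi(Z)\|_{1+\rho^2\theta}$.

### A.1 Two Gaussian Estimates

The first lemma controls the random denominator of $R_T$.

**Lemma 1.** *Let $g$ be a Gaussian array with $W=\mathbb Er(g)>0$. Then $\mathbb Er^2\le3W^2$, and $\mathbb P(r\le\eta W)\le2\eta^{2/3}$ for all $\eta>0$.*

*Proof.* The variable $r$ is the maximum of the linear forms $\sum_x(g(x,a_x)-g(x,b_x))$, a family closed under negation. Let $s$ be their largest standard deviation, attained by a form $Y$. Then $r\ge|Y|$, so $W\ge s\sqrt{2/\pi}$. Poincaré gives $\operatorname{Var}r\le s^2$, which proves the first claim.

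For the second, we may assume $\eta\le1/2$ and $s>0$. The bound on the density of $Y$ gives $\mathbb P(r\le\eta W)\le\eta W/s$. Chebyshev's inequality gives the bound $4s^2/W^2$. The smaller of the two is at most $(\eta W/s)^{2/3}(4s^2/W^2)^{1/3}\le2\eta^{2/3}$. ∎

The next lemma says that a target hit by a correlated copy cannot be too unlikely for an independent copy.

**Lemma 2.** *Let $Z'$ be a $\rho$-correlated copy of $Z$, with $0<\rho<1$. Let $\phi$ take at most $N$ values, and let $p$ be the law of $\phi(Z)$. Let $G(Z)$ be a measurably chosen set of these values. For $0<\theta\le1$ and $\lambda>0$,*
$$\mathbb P\big(\phi(Z')\in G(Z),\ p(G(Z))\le\lambda\big)\le N^{\rho^2\theta}\lambda^{\theta/(1+\theta)}.$$

*Proof.* Discard values $j$ with $p_j=0$. Put $u_j=\mathbb P(\phi(Z')=j\mid Z)$ and $B_j=\{j\in G(Z),\ p(G(Z))\le\lambda\}$. Then $\sum_jp_j\mathbb P(B_j)\le\lambda$. By Hölder's inequality, the probability in question is
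$$\sum_jp_j\,\mathbb E\Big[\frac{u_j}{p_j}1_{B_j}\Big]\le\Big(\sum_jp_j^{-\theta}\,\mathbb Eu_j^{1+\theta}\Big)^{1/(1+\theta)}\lambda^{\theta/(1+\theta)}.$$
Hypercontractivity gives $\mathbb Eu_j^{1+\theta}\le p_j^{(1+\theta)/(1+\rho^2\theta)}$. The sum in parentheses is therefore at most $\sum_jp_j^\kappa$, where
$$\kappa=\frac{1-\rho^2\theta^2}{1+\rho^2\theta}\in(0,1).$$
By concavity, $\sum_jp_j^\kappa\le N^{1-\kappa}\le N^{\rho^2\theta(1+\theta)}$. ∎

### A.2 The Chance of a Good Evaluation

Fix action sets $S_1,\dots,S_n$, and abbreviate $\Delta_x(g)=\Delta_x(g;S_x)$. Let $\phi(g)$ be the pair that MTS selects when its weighted sample is $g$. Put $c_\rho=(1-\rho)/2$. Call $(x,a)$ *good for $g$* if
$$\Delta_x(g)\ge\max_y\Delta_y(g)-\varepsilon r(g)\quad\text{and}\quad M_x(g)-g(x,a)\le c_\rho r_x(g)+\varepsilon r(g).\tag{3}$$
Let $G(g)$ be the set of good pairs.

**Lemma 3.** *Fix $n$, $\rho\in(0,1)$, $\alpha'>\rho^2$ and $\varepsilon\in(0,1)$. For all $K$ above a threshold depending only on these parameters, every Gaussian array $g$, and all sets $S_x$, the law $p$ of $\phi(g)$ satisfies*
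$$\mathbb P\big(p(G(g))\le K^{-\alpha'}\big)\le\varepsilon.$$

*Proof.* Let $W=\mathbb Er(g)$. If $W=0$, every pair is good almost surely, so assume $W>0$. Adding a constant to all rewards of one task changes neither $\phi$ nor $G$. We may therefore subtract $g(x,1)$ from task $x$, after which $|g(x,a)|\le r(g)$.

**Step 1: separate the large directions.** Write $g(x,a)=\mu_{xa}+\langle v_{xa},Z\rangle$. From $|g(x,a)|\le r(g)$ we get
$$|\mu_{xa}|\le W,\qquad \|v_{xa}\|\le2W,\qquad \mathbb E\max_{x,a}\langle v_{xa},Z\rangle\le2W.$$
Fix $\delta>0$, to be chosen below. By Sudakov's inequality, a maximal $\delta W$-separated subset of the $v_{xa}$ has at most $k$ elements, where $k$ depends only on $\delta$. Project onto its span, adding unused coordinates if necessary. This gives $g=\Gamma(U,V)$, where
$$\Gamma(U,V)(x,a)=\mu_{xa}+\langle u_{xa},U\rangle+\langle w_{xa},V\rangle,\qquad \|u_{xa}\|\le2W,\quad\|w_{xa}\|\le\delta W,$$
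and $U\in\mathbb R^k$ and $V$ are independent standard Gaussian vectors.

**Step 2: build a correlated sample.** Let $U'$ be a $\tau$-correlated copy of $U$ and, independently, let $V'$ be a $\rho$-correlated copy of $V$. Choose $\tau\in(0,1)$ with $2\sqrt{2k(1-\tau)}\le\delta$. Define
$$g^\circ=\Gamma(U',V),\qquad g^+=\Gamma(U',V'),\qquad g^-=\Gamma(U',-V').$$
The choice of $\tau$ gives $\mathbb E\|g-g^\circ\|_\infty\le\delta W$.

Let $H$ be any function of an array that is 1-Lipschitz in the supremum norm. Given $U'$, the variables $H(g^\circ)$, $H(g^+)$ and $H(g^-)$ have the same mean. By Poincaré, each has conditional standard deviation at most $\delta W$. Hence
$$\mathbb E|H(g)-H(g^\pm)|\le3\delta W.\tag{4}$$
Each $\Delta_x$ is a difference of two such functions, so
$$\mathbb E|\Delta_x(g)-\Delta_x(g^+)|\le6\delta W.\tag{5}$$

**Step 3: the correlated sample selects a good pair.** Write $V=\rho V'+\sqrt{1-\rho^2}\,V^*$, where $V^*$ is standard and independent of $(U',V')$. Since $1-2c_\rho=\rho$,
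$$g^\circ(x,a)=(1-c_\rho)g^+(x,a)+c_\rho g^-(x,a)+\sqrt{1-\rho^2}\,\langle w_{xa},V^*\rangle.$$
At the maximizer $a_x^+$ of $g^+(x,\cdot)$, this yields
$$g^\circ(x,a_x^+)\ge(1-c_\rho)M_x(g^+)+c_\rho m_x(g^-)-|\langle w_{xa_x^+},V^*\rangle|.$$
The last term has mean at most $\delta W$, because $a_x^+$ is independent of $V^*$. Apply (4) to $M_x$ and $m_x$, and replace $g^\circ$ by $g$. We obtain
$$M_x(g)-g(x,a_x^+)\le c_\rho r_x(g)+\zeta_x,\qquad \zeta_x\ge0,\quad\mathbb E\zeta_x\le5\delta W.\tag{6}$$

Put $\zeta=\sum_x\big(\zeta_x+|\Delta_x(g)-\Delta_x(g^+)|\big)$. By (5) and (6), $\mathbb E\zeta\le11n\delta W$. A task maximizing $\Delta_x(g^+)$ is within $\zeta$ of maximizing $\Delta_x(g)$. Thus $\phi(g^+)\in G(g)$ whenever $\zeta\le\varepsilon r(g)$. Lemma 1 and Markov's inequality give
$$\mathbb P(\phi(g^+)\notin G(g))\le2\eta^{2/3}+\frac{11n\delta}{\varepsilon\eta}.$$
Choose $\eta$, and then $\delta$, to make this at most $\varepsilon/3$. This fixes $k$ and $\tau$ in terms of $n$ and $\varepsilon$ alone.

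**Step 4: pass to an independent sample.** The laws of $(U,U')$ with correlations $\tau$ and $\rho$ both have positive continuous densities on $\mathbb R^{2k}$. Take a compact set of probability at least $1-\varepsilon/3$ under the first law. On it, the ratio of the first density to the second is at most some $C'=C'(n,\rho,\varepsilon)$.

Under the second law, $(U',V')$ is a $\rho$-correlated copy of $(U,V)$, so Lemma 2 applies with $N=nK$. Consequently,
$$\mathbb P\big(\phi(g^+)\in G(g),\ p(G(g))\le K^{-\alpha'}\big)\le\frac\varepsilon3+C'(nK)^{\rho^2\theta}K^{-\alpha'\theta/(1+\theta)}.$$
Choose $\theta\in(0,1]$ with $\rho^2(1+\theta)<\alpha'$. For large $K$, the last term is at most $\varepsilon/3$. Adding the failure probability from Step 3 proves the lemma. ∎

### A.3 Upper Bounds

**Lemma 4.** *Consider a fixed set of at least $T/2$ rounds. Suppose success in round $t$ is determined by $(g,D_t)$ and has conditional probability $q_t$ given $(g,D_{t-1})$. If $\mathbb P(q_t\le\lambda)\le\varepsilon$ in each of these rounds, then the number $Q$ of successes satisfies*
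$$\mathbb P(Q\le j)\le2\varepsilon+e^{\,j-T\lambda/8}.$$

*Proof.* By Markov's inequality, with probability at least $1-2\varepsilon$ at least half of the rounds have $q_t>\lambda$. On that event, $\sum q_t\ge T\lambda/4$. Since $1-q+q/e\le e^{-q/2}$, iterated conditioning gives $\mathbb E\exp(\frac12\sum q_t-Q)\le1$. A second use of Markov's inequality finishes the proof. ∎

Fix $\rho^2<\alpha'<\alpha$ and a small $\varepsilon>0$. For large $K$, initialization takes at most $T/2$ rounds. Given $D_{t-1}$, the array $g$ is Gaussian, the sets $\mathcal A_{t-1}(x)$ are fixed, and the weighted posterior sample is an independent copy of $g$. Lemma 3 is uniform over Gaussian laws, so it applies conditionally in each later round.

**MTS.** First fix $n$. Call round $t$ successful if its pair satisfies (3) with $S_x=\mathcal A_{t-1}(x)$. Lemmas 3 and 4, with $\lambda=K^{-\alpha'}$, give at least $n+1$ successes with probability at least $1-2\varepsilon-o(1)$.

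On this event, some task $x$ is selected in two successful rounds. After the first, its remaining improvement is at most $c_\rho r_x+\varepsilon r$. At the second, no task's remaining improvement exceeds that of $x$ by more than $\varepsilon r$. Remaining improvements never increase, so with $r_{\max}=\max_xr_x$,
$$\max_y\Delta_{y,T}\le c_\rho r_{\max}+2\varepsilon r.\tag{7}$$

We also have $\Delta_{y,T}\le r_y$. Assuming $r>0$, let $s$ be the sum of $\min(r_y/r_{\max},c_\rho)$ over all tasks except one of largest range. Then $s\le(n-1)c_\rho$ and $r\ge(1+s)r_{\max}$. Therefore
$$R_T\le\frac{c_\rho+s}{1+s}+2n\varepsilon\le F_n(c_\rho)+2n\varepsilon.$$
Taking $\rho$ close to $\sqrt\alpha$ and $\varepsilon$ small proves the upper bound in part 1 for each fixed $n$.

For uniformity, choose $J$ with $F_J(c)\ge1-\epsilon$. The bound is trivial for $n>J$, and only finitely many $n$ remain.

**UTS and blind sampling.** Fix a task $x$. Apply Lemma 3 to that task alone, using its posterior for UTS and its prior for blind sampling. A success now means evaluating task $x$ at an action within $(c_\rho+\varepsilon)r_x$ of its maximum. Lemma 4, with $\lambda=K^{-\alpha'}/n$ and $j=0$, gives
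$$\mathbb P(B_x)\le3\varepsilon,\qquad B_x=\{\Delta_{x,T}>(c_\rho+\varepsilon)r_x\},\tag{8}$$
for all $K$ above a threshold independent of $n$.

By Cauchy–Schwarz and Lemma 1, $\mathbb E[r_x1_{B_x}]\le3\sqrt\varepsilon\,\mathbb Er_x$. Sum over $x$ and split according to whether $r\le\eta\,\mathbb Er$. This gives
$$\mathbb ER_T\le c_\rho+\varepsilon+2\eta^{2/3}+\frac{3\sqrt\varepsilon}{\eta}.$$
Taking $\eta=\varepsilon^{1/4}$, $\varepsilon$ small and $\rho$ close to $\sqrt\alpha$ proves part 2.

The same estimates give $\mathbb E\Delta_{x,T}\le(c+o(1))\mathbb Er_x$. For one centered task, $\mathbb Er_x=2\mathbb EM_x$. The blind design is independent of $f$, so one of its realizations satisfies (2).

### A.4 Lower Bounds

Recall that $L=\sqrt{2\log K}$. Call a task *rough* if it has weight one and independent standard normal rewards, independent of all other tasks. Below, $o_P(1)$ denotes convergence to zero in probability as $K\to\infty$.

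**Lemma 5.** *Fix $\alpha,\eta\in(0,1)$ and $J\ge1$. Suppose that $h\ge1$ tasks are rough and that $T\le2JhK^\alpha$. The following hold uniformly in $h$ and in the other tasks.*

*(a) For every algorithm and noise level, the sums over these rough tasks satisfy*
$$\sum_xr_x=(2+o_P(1))hL,\qquad \sum_x\Delta_{x,T}\ge(1-\sqrt\alpha-o_P(1))hL.$$

*(b) Suppose $\sigma^2\le1/(ThK^2)$. With probability $1-o(1)$, in every round of MTS after initialization some rough task has sampled improvement greater than $(1-\sqrt\alpha-3\eta)L$.*

*Proof.* (a) For a rough task, $M_x/L\to1$ and $m_x/L\to-1$ in mean. The same holds for averages over rough tasks, which proves the first claim.

When a rough pair is evaluated for the first time, its reward $\xi$ is standard normal and independent of the past. For $u=\sqrt\alpha L$, we have $\mathbb E(\xi-u)_+\le K^{-\alpha}$. The total excess over $u$ of all evaluated rough pairs thus has mean at most $2Jh$.

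Now $\Delta_{x,T}$ is at least $M_x-u$, minus the excess in task $x$, minus $(m_x-u)_+$. The last term covers unevaluated tasks and has mean at most one. Summing proves the second claim.

(b) Call a rough task *spoiled* once more than $K/2$ of its actions have been evaluated, or once an evaluated action has true reward above $(\sqrt\alpha+\eta)L$. For large $K$, at most $2T/K\le h/4$ tasks are spoiled in the first way. The expected number spoiled in the second way is at most
$$TK^{-(\sqrt\alpha+\eta)^2}\le2JhK^{-\eta^2}.$$
So with probability $1-o(1)$, at least $h/2$ tasks remain unspoiled throughout.

At an evaluated pair, the posterior variance is at most $\sigma^2$. By Chebyshev's inequality and a union bound, every sample is within 1 of $f$ at all previously evaluated rough pairs, except with probability at most $2ThK\sigma^2\le2/K$.

Given $f$ and the past, the sampled values at unevaluated rough pairs are independent standard normals. An unspoiled task has at least $K/2$ of them. Since $1-(1-\eta)^2>\eta$, for large $K$ they include a value above $(1-\eta)L$ and a negative value, except with probability at most $e^{-K^\eta}$. These events are conditionally independent across tasks. The probability that some round has at least $h/2$ unspoiled tasks, all of which fail, is at most
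$$Te^{-hK^\eta/2}=o(1).$$

Outside these exceptional events, every round has a rough task with sampled improvement at least $(1-\eta)L-(\sqrt\alpha+\eta)L-1$. The negative value covers the case in which that task has no evaluations. This proves (b) once $\eta L>1$. ∎

**Every algorithm.** Make all $n$ tasks rough. Lemma 5(a) gives $R_T\ge c-o_P(1)$, which proves part 3.

**MTS.** Fix a large integer $J$ and a small $\eta<2c/3$. Let $h=\lceil n/J\rceil$ tasks be rough, so that $T\le2JhK^\alpha$. Give each other task weight one and deterministic rewards
$$f(x,1)=b:=(2c-3\eta)L,\qquad f(x,a)=0\quad(a\ne1).$$
Multiplying $f$ by a large constant is equivalent, for MTS and for $R_T$, to dividing $\sigma$ by that constant. We may therefore assume the noise condition of Lemma 5(b).

A deterministic task has sampled improvement at most $b$. With probability $1-o(1)$, MTS selects none of them after initialization. The expected fraction of them solved during initialization is at most $\nu/K$. Together with Lemma 5(a), this gives
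$$\mathbb ER_T\ge\frac{2ch+(n-h)(2c-3\eta)}{2h+(n-h)(2c-3\eta)}-o(1)\ge\Big(1-\frac{3\eta}{2c}\Big)\frac{nc}{h+(n-h)c}-o(1),$$
uniformly in $n$.

If $n\le J$, then $h=1$ and the last fraction is $F_n(c)$. If $n>J$, then $h\le2n/J$ and the fraction is at least $c/(c+2/J)$, while $F_n(c)\le1$. Taking $J$ large and $\eta$ small completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Call tasks $2,\dots,n$ *smooth*. Take $0<\eta<\beta$ small enough that
$$\beta+\eta<\alpha,\qquad \sqrt{\alpha+\beta+2\eta}<1-\sqrt\alpha-3\eta.$$
Split $[0,1]$ into $N=\lceil K^{\beta+\eta}\rceil$ equal intervals. Within an interval, increments of a smooth task have variance at most $K^{-2\eta}$.

Under either algorithm, every posterior sample has the prior as its marginal law. A union bound over pairs of actions and rounds shows that, with probability $1-o(1)$, the smooth tasks of $f$ and of all samples vary by at most 1 on each interval. Further union bounds, over one action per interval, give with probability $1-o(1)$
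$$M_x(f)\le\sqrt{\beta+2\eta}\,L+1,\qquad \max_{t\le T}M_x(\tilde f_t)\le\sqrt{\alpha+\beta+2\eta}\,L+1\tag{9}$$
for every smooth task $x$.

Conversely, there are order $K^{\beta-\eta}$ actions whose pairwise correlations tend uniformly to zero. Sudakov–Fernique and Poincaré give $M_x(f)\ge(\sqrt{\beta-\eta}-o_P(1))L$. Since $\eta$ is arbitrarily small and the prior is symmetric,
$$M_x=(\sqrt\beta+o_P(1))L,\qquad r_x=(2\sqrt\beta+o_P(1))L.$$

For task 1, Lemma 5(a) and the upper bounds (7) and (8) give, under both algorithms,
$$r_1=(2+o_P(1))L,\qquad \Delta_{1,T}=(1-\sqrt\alpha+o_P(1))L.$$

**MTS.** The $\nu$ initial rewards of each smooth task are bounded in probability. Every sample agrees with them, because $\sigma=0$. By (9), the choice of $\eta$, and Lemma 5(b) with $h=1$ and $J=n$, MTS selects task 1 in every later round with probability $1-o(1)$. Hence $\Delta_{x,T}=(\sqrt\beta+o_P(1))L$ for every smooth task.

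**UTS.** Fix a smooth task $x$. Let $\pi_t$ be the probability that the interval containing its maximizer has received no evaluation on that task by time $t$. The sampled and true maximizers have the same law given the data. So after initialization, round $t$ visits a new interval of task $x$ with probability $\pi_{t-1}/n$.

There are only $N$ intervals and $\pi_t$ is nonincreasing, so $(T-\nu n)\pi_T\le nN$. Thus $\pi_T\to0$, and $\Delta_{x,T}\le1$ with probability $1-o(1)$.

Substituting these estimates into $R_T$ gives both limits in probability. Since $0\le R_T\le1$, they also hold in expectation. ∎

## C Proof of Theorem 3

**Upper bound.** Given $D_{t-1}$, the sample and $f$ have the same law. Hence $\mathbb P(R_{t-1}>0)$ is the probability that the largest sampled improvement in round $t$ is positive. Whenever that happens, MTS evaluates a new pair. There are $nK$ pairs and $R_t$ is nonincreasing, so
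$$T\,\mathbb ER_T\le\sum_{t=1}^T\mathbb P(R_{t-1}>0)\le nK.$$

**Lower bound.** Let $\xi_2,\dots,\xi_K$ be independent standard normals. Put $p=n/(8T)\le1/(8K)$, and define $s$ by $\mathbb P(\xi_2>s)=p$. Then $1\le s^2\le2\log(8T/n)$. Take unit weights and $n$ identical tasks,
$$f(x,1)=0,\qquad f(x,a)=\Lambda(\xi_a-s)\quad(a\ge2),$$
with $\Lambda>0$ to be chosen.

For $a\ge2$, let $E_a$ be the event that $\xi_a\ge s+1/s$ and $|\xi_b|\le s$ for all $b\notin\{1,a\}$. These events are disjoint. The standard Gaussian tail bounds and $2Kp\le1/4$ give $\mathbb P(E_a)\ge c_1p$ for an absolute constant $c_1>0$.

On $E_a$, a task in which $a$ has not been evaluated satisfies
$$\frac{\Delta_{x,T}}{r_x}\ge\frac{\xi_a-s}{\xi_a+s}\ge\frac1{3s^2}.$$
Let $N_a$ count the evaluations of action $a$ across all tasks. All ranges are equal, so $R_T\ge(1-N_a/n)/(3s^2)$ on $E_a$.

MTS selects action $a$ only if its sampled reward is nonnegative, an event of marginal probability $p$. Also $I(f;\tilde f_t)\le I(f;D_{t-1})\le T\Lambda^2/(2\sigma^2)$. By Pinsker's inequality,
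$$\limsup_{\Lambda\to0}\mathbb E[N_a1_{E_a}]\le Tp\,\mathbb P(E_a)=\frac n8\,\mathbb P(E_a).$$
For sufficiently small $\Lambda$, summing over $a$ gives
$$\mathbb ER_T\ge\frac{(K-1)c_1p}{6s^2}\ge\frac{c_0\,nK}{T\log(T/n)},$$
where the last step uses $T/n\ge K\ge2$. ∎
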